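\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CR}{\mathrm{CR}}

\begin{document}

\title{The price of clearance in multidimensional online coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brown Kramer and Sabalka showed that a spherical robot with touch and position sensors can cover an unknown $n$-dimensional space without bottlenecks, up to a relative clearance $\e$, with competitive ratio $O(\e^{-n})$. We ask how far this can be improved, for fixed $n$ and small $\e$. For $n\ge3$ the ratio must grow polynomially in $1/\e$, even for randomized algorithms: the exponent is at least $1/4$ for $n=3$, and at least $(n+1-\lceil2\sqrt n\rceil)/2$ for $n\ge4$. If the sensor reports a point of contact, the ratio $O(\e^{-(n-2)/2}\log(1/\e))$ is attainable, so the best exponent lies between $n/2-\sqrt n$ and $n/2-1$. We also show that if $n\ge3$ and bottlenecks are allowed, no algorithm has path length bounded by a function of the optimal length.
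\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of covering a space whose shape is not known in advance. We work in the setting of Brown Kramer and Sabalka \cite{BKS}, and keep their name for the robot. Bob is a ball of radius $r$ who starts at a point $S$ of a bounded space $X\subset\R^n$. He learns about $X$ in two ways:
\begin{itemize}
\item he always knows the coordinates of his center, and
\item he feels where he touches an obstacle.
\end{itemize}
Fix a clearance $\e>0$, and choose units so that $r+\e=1$. The modified $COVER_n$ task asks Bob to come within distance $1$ of every point that lies within $r$ of a position reachable by a ball of radius $1$. His path is compared with the length $l_{opt}$ of the best offline solution.

Coverage in the plane has been studied at length for spaces made of grid cells. There depth-first search is $2$-competitive, and the factor $2$ is optimal \cite{GR,IKKL}. In $n$ dimensions, the CBoxes algorithm of \cite{BKS} runs a depth-first search on a grid of mesh about $\e$. On spaces without bottlenecks it travels at most $c\,l_{opt}+d$, where the proof gives $c=O(\e^{-n})$ \cite[Theorem 7.2]{BKS}.

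For search and navigation, \cite{BKS} proves lower bounds which blow up as $\e\to0$ when $n\ge3$. For coverage it gives only the trivial linear bound, and we know of no later bound that grows as $\e\to0$. The difficulty is that an offline robot must also cover the space. It has to pass near every wall, so it is not clear that anything is left for an online robot to waste time on. Our main result is that a great deal is left.

Let $\CR_n(\e)$ be the best constant $c$ achievable on spaces without bottlenecks, allowing randomization and any additive constant $d(n,\e)$. In the next two theorems $n$ is fixed and $\e\to0$.

\begin{theorem}[cf.\ Sections \ref{sec:three} and \ref{sec:high}]\label{thm:lower}
We have $\CR_3(\e)=\Omega(\e^{-1/4})$. For $n\ge4$,
$$\CR_n(\e)=\Omega(\e^{-\alpha_n}),\qquad\text{where }\ \alpha_n=\frac{n+1-\lceil2\sqrt n\rceil}{2}>\frac n2-\sqrt n .$$
\end{theorem}

The leading term $n/2$ of this exponent is correct.

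\begin{theorem}[cf.\ Section \ref{sec:analysis}]\label{thm:upper}
Let $n\ge2$. A deterministic algorithm, using one contact point from each collision, solves modified $COVER_n$ on spaces without bottlenecks with path length
$$O\big(\e^{-(n-2)/2}\log(1/\e)\,(l_{opt}+1)\big).$$
\end{theorem}

Thus the exponent $n$ of \cite{BKS} can be halved, and it cannot be lowered by a further $\sqrt n$. Also, polynomial growth in $1/\e$ is unavoidable exactly when $n\ge3$. We do not determine the exact exponent for any $n\ge3$.

It is observed in \cite{BKS} that CBoxes need not be competitive when there are bottlenecks. No other algorithm can repair this.

\begin{theorem}[cf.\ Section \ref{sec:bottle}]\label{thm:bottle}
Let $n\ge3$ and $0<\e<1$. Every algorithm that solves modified $COVER_n$ on all spaces has unbounded expected path length on spaces with $l_{opt}\le3$.
\end{theorem}

Several ingredients come from earlier work. Our three-dimensional space bends the parallel corridors of \cite[Section 5]{BKS} into a saddle, in such a way that an offline robot can cover them while entering very few. The higher-dimensional space is suggested by two familiar facts. One is that verifying a polytope by touch takes a probe for each facet (see \cite{DEY}). The other is that few points on spheres in orthogonal subspaces, as in Lenz's configuration \cite{Erdos}, can span many facets. The packing arguments at scale $\sqrt\e$ in our upper bound are in the spirit of Dudley's approximation of convex bodies \cite{Dudley}.

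Section \ref{sec:def} fixes the definitions, and Section \ref{sec:bottle} treats bottlenecks. Section \ref{sec:dents} gives a method for proving lower bounds, which is applied in Sections \ref{sec:three} and \ref{sec:high}. Sections \ref{sec:alg} and \ref{sec:analysis} present and analyze the algorithm. Section \ref{sec:obs} contains closing remarks.

\section{Competitiveness for $COVER_n$}\label{sec:def}

A \emph{space} is a bounded open set $X\subset\R^n$ with a starting point $S$. Write $\mathcal O=\R^n\setminus X$ for the obstacle set, $D(x)=d(x,\mathcal O)$, and $N_a(Y)$ for the open $a$-neighborhood of $Y$. Bob's center moves in $\{D\ge1-\e\}$. He \emph{touches} the obstacle points at distance exactly $1-\e$ from his center. Our lower bounds allow the sensor to report all of these points at all times.

A path in $\{D\ge1\}$ is \emph{wide}; these are the $r'$-paths of \cite{BKS}. We assume $D(S)\ge1$, and let $Z$ be the set of points joined to $S$ by wide paths.

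\begin{definition}[Coverage and bottlenecks \cite{BKS}]
The points of $N_{1-\e}(Z)$ are \emph{required}. A path $\gamma$ from $S$ \emph{covers} $X$ if $N_1(\gamma)$ contains every required point. The space has \emph{no bottleneck} if $N_1(Z)$ contains every point of $X$ that is within distance $1$ of a position Bob can reach.
\end{definition}

Notice that a required point $y$ has $D(y)>\e$. Let $l_{opt}$ be the infimum of the lengths of wide covering paths. All our proofs apply unchanged if the offline robot may instead use any path that Bob can follow.

\begin{definition}[Competitive ratio]
An algorithm $A$ \emph{solves} modified $COVER_n$ on a class of spaces if, on each of them, with probability at least $2/3$ it stops after a covering path of finite length. Let $l_A$ be its expected path length, where a run that never stops counts as infinite. Then $\CR_n(\e)$ is the infimum of those $c$ for which some $d$, and some $A$ solving the task on spaces without bottlenecks, satisfy $l_A\le c\,l_{opt}+d$ on all such spaces.
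\end{definition}

As in \cite{BKS}, computation is free.

\section{Spaces with Bottlenecks}\label{sec:bottle}

\begin{proof}[Proof of Theorem \ref{thm:bottle}]
Let $L$ be large, let $X$ be the tube $N_1([0,L]e_1)$, and let $S=0$. A covering path has length at least $L-1$. Let $Y=\{q\in\partial X:2\le q_1\le3\}$. Bob touches the point $q_1e_1+\omega$ of $Y$, where $\omega\perp e_1$, only when his center is $q_1e_1+\e\omega$. So the part of $Y$ touched along a path of finite length is a Lipschitz image of a subset of an interval. It has measure zero in $Y$, because $\dim Y\ge2$.

By Fubini's theorem, there is a point $q\in Y$ which almost no successful run touches. The region swept by such a run is compact. Hence there is $q'\in X$ near $q$, with $q'_1=q_1$, such that with probability at least $1/2$ the run succeeds and its swept region misses $q'$.

These runs are unchanged in the space $X\setminus\{q'\}$, so there $l_A\ge(L-1)/2$. But in that space $Z$ is a subsegment of $[0,3]e_1$, so $l_{opt}\le3$.
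\end{proof}

\section{Cores and Dents}\label{sec:dents}

A \emph{core} is a compact path-connected set $C$ containing $S$. It defines a space $X=N_1(C)$. Since $C\subset Z$, this space has no bottleneck.

\begin{definition}[Dent]
A \emph{dent} of $C$ is a segment $I$ meeting $C$ for which some point $y$, its \emph{witness}, has $d(y,I)<1-\e$ and $d(y,C)>1+\e$. Moving in $N_1(C)$, Bob \emph{tests} $I$ when he touches an obstacle point in $N_1(I)$.
\end{definition}

Bob must test each dent to be sure that it is not part of the core.

\begin{lemma}\label{lem:dent}
Suppose $C$ has $N$ dents, and Bob must travel at least $\ell$ between tests of two different ones. If $A$ solves modified $COVER_n$ on spaces without bottlenecks, then $l_A\ge(2N/3-1)\ell$ on $N_1(C)$.
\end{lemma}

\begin{proof}
We may assume that $A$ stops almost surely on $N_1(C)$. Fix a dent $I$ with witness $y$. In $N_1(C)$, a ball of radius greater than $\e$ about $y$ consists of obstacle points, so Bob's center never comes within $1$ of $y$. A run that does not test $I$ has the same sensor readings in $N_1(C\cup I)$. It is therefore also a run in that space, where $y$ is required, and there it fails. So each dent is tested with probability at least $2/3$, and the expected number of dents tested is at least $2N/3$.
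\end{proof}

The next lemma locates Bob at the moment of a test.

\begin{lemma}\label{lem:contact}
Suppose Bob is at $x$ in $N_1(C)$ and touches $q$. Suppose the set $C_q$ of points of $C$ nearest to $q$ has diameter at most $\eta\le1/2$. Then $x$ lies on the ray from $q$ through some point $\bar g$ of the convex hull of $C_q$, and $|x-\bar g|\le\eta^2+\e$.
\end{lemma}

\begin{proof}
As $q\in\partial X$, the vectors $g-q$ with $g\in C_q$ are unit vectors. They have positive inner products and generate a closed convex cone. If $x-q$ were outside this cone, there would be a vector $v$ with $v\cdot(x-q)>0$ and $v\cdot(g-q)<0$ for all $g\in C_q$. For small $\tau>0$, the point $q+\tau v$ would then be an obstacle point, by compactness of $C$, lying in Bob's interior. This is impossible, so $\bar g$ exists. Finally, $1-\eta^2\le|\bar g-q|\le1$ and $|x-q|=1-\e$.
\end{proof}

\section{A Universal Lower Bound in Dimension 3}\label{sec:three}

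The core will be made of circular ladders, each with about $\e^{-1/2}$ rungs of length about $\e^{1/4}$. The rungs are curved so that their outer walls collapse nearly to a circle, and their inner walls nearly to the axis. This lets an offline robot cover a ladder at constant cost. Bob must instead walk some way into a constant fraction of the rungs.

\subsection{Constructing the Space}

Let $b>0$ be a small absolute constant, and let $\e$ be small in terms of $b$. In this section the constants in $O(\cdot)$ do not depend on $b$. Put
$$\mu=b^2,\qquad w=(b^2\e)^{1/4},\qquad w_1=(1-2\mu)w,\qquad J=\lceil2\pi/w\rceil .$$
Thus $w^4=b^2\e$ and $\e=o(w^2)$. Choose $\Delta\in[4\sqrt\e,5\sqrt\e]$ so that $2\pi/J$ is an integer multiple of $\Delta$. Let $\sigma$ be the even continuous function on $[-w,w]$ which vanishes on $[0,w_1]$, is linear on $[w_1,w]$, and has $\sigma(w)=b\e$.

We use cylindrical coordinates $(\rho,\phi,z)$, and write
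$$c(\theta,t,s)=(1+t^2/2-s,\ \theta,\ t).$$
A \emph{ladder} consists of:
\begin{itemize}
\item the \emph{rungs} $c(j\Delta,t,\sigma(t))$, $|t|\le w$, for integers $j$;
\item the \emph{spurs} $c(j\Delta,\pm w,s)$, $b\e\le s\le10\e$; and
\item the two circular \emph{rails} $c(\theta,\pm w,10\e)$, $\theta\in\R$.
\end{itemize}
Take $M$ ladders, translated by consecutive multiples of $10e_1$. Join consecutive upper rails by the shortest segment between them, called a \emph{link}. The result is the core $C$, with $S$ on a rail. We always use the coordinates of the ladder under discussion. Every point of $C$ has $\rho\ge1$, so the axis $\rho=0$ consists of obstacle points.

For $y=(\rho,\phi,z)$ and $a=\rho\cos(\phi-\theta)$, direct expansion gives
\begin{equation}\label{eq:master}
|y-c(\theta,t,s)|^2-1=|y|^2-2a+(2-a)t^2-2zt+2(a-1)s+(t^2/2-s)^2 .
\end{equation}
On the ladder the last term lies in $[0,w^4]$. The right side is strictly decreasing in $a$ when the other quantities are fixed.

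\subsection{Analysis of the Space}

\begin{lemma}\label{lem:off3}
The space $X=N_1(C)$ has $l_{opt}=O(M)$.
\end{lemma}

\begin{proof}
Let $\Gamma\subset C$ consist of the rails, spurs and links, and the rungs at multiples of $2\pi/J$. It is a connected graph of length $O(M)$, so a wide path of length $O(M)$ traverses it. We first show that
\begin{equation}\label{eq:near}
d(y,\Gamma)^2\le1+O(b\e)\qquad\text{for all }y\in X.
\end{equation}
We may assume that $y$ is within $1$ of a rung, and hence of the rung nearest to it in angle. For this rung, $\rho\le2a$ and $\rho^2-a^2=O(\e)$. Along it, \eqref{eq:master} equals $P(t)+O(b\e)$, where
$$P(t)=|y|^2-2a+(2-a)t^2-2zt.$$
So the minimum of $P$ on $[-w,w]$ is at most $O(b\e)$. The ends of the rung lie in $\Gamma$, so we are done if this minimum occurs at an end. Otherwise $a<2$ and $|z|<2w$, and therefore
$$\min P(\pm w)\le(\rho^2-a^2)-(2-a)(a-w^2).$$
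If $2w^2\le a\le2-w^2$, this is negative. If $a>2-w^2$, then $\min P(\pm w)$ exceeds the minimum of $P$ by at most $(2-a)w^2\le w^4$. If $a<2w^2$, then $\rho\le4w^2$, and passing to the nearest rung of $\Gamma$ changes $a$, and hence \eqref{eq:master}, by $O(w^4)$. This proves \eqref{eq:near}.

Now suppose that a required point $y$ has $d(y,\Gamma)\ge1$. The $\e$-ball about $y$ lies in $X$. We will move $y$ a distance $\e/2$ in a direction $v$ along which $d(\cdot,\Gamma)$ grows at rate at least $1/20$. For small $b$ this contradicts \eqref{eq:near}.

The rate is the least value of $v\cdot(y-g)/|y-g|$ over the nearest points $g\in\Gamma$, and $|y-g|=1+O(\e)$ throughout the motion. As $y$ is within $1$ of some ladder but not of its rails, $(\rho-1)^2+z^2=1+o(1)$. So one of the following cases holds.
\begin{itemize}
\item $|z|\ge1/10$. Move vertically away from $z=0$, and use $\Gamma\subset\{|z|\le w\}$.
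\item $|z|<1/10$ and $\rho\ge1.99$. Move radially outward. A ladder point $g$ has $v\cdot(y-g)\ge0.9$. A nearest point interior to a link has $y-g=(0,y_2,z-w)$ in Cartesian coordinates, so $v\cdot(y-g)=y_2^2/\rho\ge0.4$.
\item $|z|<1/10$ and $\rho\le0.01$. Move radially inward; there is room, as the axis is an obstacle and so $\rho>\e$. The nearest points lie on the ladder. By its $J$-fold symmetry their angles are within $w$ of $\phi$, so $v\cdot(y-g)\ge0.9$.\qedhere
\end{itemize}
\end{proof}

Next we show that Bob cannot move sideways between rungs.

\begin{lemma}\label{lem:wall}
Let $\phi\in[\pi/4,3\pi/4]$ be midway between consecutive rungs. Bob's center cannot be at $(\rho,\phi,z)$ if $1/2\le\rho\le3/2$ and $|z|\le(1-\mu/2)w$.
\end{lemma}

\begin{proof}
Put $\rho_1=2-3\e$ and $\rho_0=\max\{0,z^2-\e/4\}$. We claim that $y^1=(\rho_1,\phi,0)$ and $y^0=(\rho_0,\phi,2z)$ are obstacle points. Only the ladder matters, since $y^1$ is farther than $1$ from the links, and the point of a link nearest to $y^0$ is an endpoint.

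For $y^1$ and a rung or spur we have $a\le\rho_1\cos(\Delta/2)$, so \eqref{eq:master} is at least $\rho_1(\rho_1-2\cos(\Delta/2))>0$. For $y^1$ and a rail we have $a\le\rho_1$, so \eqref{eq:master} is at least $-6\e+19\e>0$.

If $\rho_0=0$, then $y^0$ is on the axis. Otherwise $a\le\rho_0$ shows that \eqref{eq:master} is at least
$$\e/2+2(t-z)^2-w^4-2s .$$
This is positive if $s\le b\e$. If $s>b\e$, then $|t|=w$, and it is positive because $(t-z)^2\ge\mu^2w^2/4\gg\e$. The claim follows.

Both $y^0$ and $y^1$ differ in height from Bob's center by $|z|$. To fit between them he needs
$$\rho_1-\rho_0\ge2\sqrt{(1-\e)^2-z^2}\ge2-2\e-z^2-w^4 .$$
But $\rho_1-\rho_0\le2-z^2-11\e/4$.
\end{proof}

For a rung at angle $\theta\in[\pi/3,2\pi/3]$, let $I_\theta=\{c(\theta,0,s):-4\e\le s\le0\}$. This is a dent with witness $(2+2\e,\theta,0)$. Indeed, that point is at distance $1-2\e$ from $I_\theta$, it is far from the links, and for it \eqref{eq:master} is at least $3\e$ on the ladder. The purpose of $\sigma$ is to hide this dent from the ends of the rung.

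\begin{lemma}\label{lem:test3}
When Bob tests $I_\theta$, his center is within $O(\sqrt\e)$ of the segment $\{(1,\theta,z):|z|\le(1-\mu)w\}$.
\end{lemma}

\begin{proof}
Let $q=(\rho,\phi,z)\in N_1(I_\theta)$ be the point touched, so $\rho\le2+4\e$. We first locate $q$. Let $a=\rho\cos(\phi-\theta)$ and $H=|q|^2-2a$. By \eqref{eq:master}, $H\ge0$, while $H+2(a-1)s<0$ for some $s\in[-4\e,0]$. So $a>1$ and $H=O(\e)$.

Let $\theta'$ be a rung angle nearest to $\phi$. Put $a'=\rho\cos(\phi-\theta')\ge a$ and $u=\max\{0,2-a'\}\le1$. Then $\rho-a'\le7\e$. Since $q$ is at distance at least $1$ from both points $c(\theta',\pm w_1,0)$, \eqref{eq:master} gives
$$2(a'-a)+|z|w\le O(\e)+uw^2 .$$
In particular $|z|=O(w)$, and so $z^2=O(\e+uw^2)$. On the other hand, $H\ge0$ gives
$$z^2\ge2a-\rho^2\ge a'(2-a')-2(a'-a)-O(\e).$$
Hence $u=O(\e+uw^2)$, so $u=O(\e)$. We conclude that
$$a,\ a',\ \rho=2+O(\e),\qquad|z|=O(\e/w),\qquad|\phi-\theta|=O(\sqrt\e).$$

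It follows that the points of $C$ nearest to $q$ lie on the ladder. Suppose one of them, $g$, has parameters $t,s$ with $|t|\ge(1-\mu)w$. Then $s\ge b\e/2$. Compare it with $g'=c(\theta',\pm w_1,0)$, where the sign is that of $t$. By \eqref{eq:master} and the estimates above,
$$|q-c(\theta',t,s)|^2-|q-g'|^2\ge1.9s-O(b^2\e)>0.$$
If $g$ is on a rung or spur, then $|q-g|\ge|q-c(\theta',t,s)|$. If $g$ is on a rail, then $|q-g|^2\ge|q-c(\theta',t,s)|^2-15\e$, while $1.9s=19\e$. In both cases $g'$ is closer to $q$ than $g$ is, a contradiction.

So all nearest points have $|t|<(1-\mu)w$, and they lie on the rungs nearest to $\phi$ in angle. They are thus within $O(\sqrt\e)$ of the segment in the statement. Apply Lemma \ref{lem:contact} with $\eta=O(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $n=3$]
In each ladder keep every $K$th dent $I_\theta$, for a large constant $K$. There remain $\Omega(M\e^{-1/2})$ dents. By Lemma \ref{lem:test3}, a path shorter than $\mu w/4$ between tests of two of them would pass through a position forbidden by Lemma \ref{lem:wall}. So Lemma \ref{lem:dent} gives $l_A=\Omega(M\e^{-1/4})$, while $l_{opt}=O(M)$. Letting $M\to\infty$ removes the additive constant.
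\end{proof}

\section{Universal Lower Bounds in Higher Dimensions}\label{sec:high}

We now take $k$ small spheres in orthogonal subspaces. Their unit neighborhoods meet along a ridge of the obstacle which is a product of $k$ spheres. An offline robot sweeps the spheres one at a time, whereas Bob has to sweep their product.

\subsection{Constructing the Space}

Let $n\ge4$. Write $\lceil2\sqrt n\rceil=k+d$ with $k\le d\le k+1$. Then $2\le k<n$ and $kd=\lfloor(k+d)^2/4\rfloor\ge n$. So there is an orthogonal decomposition $\R^n=E_1\oplus\dots\oplus E_k$ with $1\le\dim E_j\le d$ and $\dim E_1\ge2$.

Let $\Theta$ be the product of the unit spheres of the $E_j$. It has dimension $n-k$. For $\theta\in\Theta$ and $u\in\R^k$, put $\iota_\theta u=\sum u_j\theta_j$. Every point of $\R^n$ has this form with $u\ge0$, and
\begin{equation}\label{eq:orbit}
|\iota_\psi u-\iota_\theta h|^2=|u-h|^2+\sum_ju_jh_j|\psi_j-\theta_j|^2 .
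\end{equation}

Let $\mu>0$ be small in terms of $n$, put $\beta=\mu^2$, and let $\e$ be small in terms of $\mu$. The constants in $O(\cdot)$ now depend only on $n$. In $\R^k$, let $\one=(1,\dots,1)$, $\nu=\one/\sqrt k$ and $a^i=\beta e_i$. Let $f(m)=km^2-2\beta m+\beta^2$, let $m_0$ be the positive solution of $f(m)=1$, and put $p=m_0\one$. Then $|p-a^i|=1$ for all $i$, and
$$R:=|p|=\frac{\beta}{\sqrt k}+\sqrt{1-\beta^2(1-1/k)},\qquad\frac\beta{2\sqrt k}<R-1<\frac\beta{\sqrt k}.$$

For $u\ge0$, write $m=\max_ju_j$ and
$$\Phi(u)=\min_i|u-a^i|^2=|u|^2-2\beta m+\beta^2\le f(m).$$
Expanding both sides verifies the identity
\begin{equation}\label{eq:id}
|u-h|^2=\Phi(u)+(|p-h|^2-1)+2(\beta-h\cdot\one)(m-m_0)+2h\cdot(m\one-u).
\end{equation}
If $\Phi(u)\ge1$, then $m\ge m_0$. In that case the last two terms are nonnegative for all $h$ in the simplex $T=\{h\ge0:h\cdot\one\le\beta\}$.

To hide the ridge from the spheres, we blunt it slightly. Let $b^i=\lambda e_i+\mu\beta\one$. We have
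$$|p-b^i|^2-1=2(\beta-b^i\cdot\one)m_0+|b^i|^2-\beta^2.$$
This is negative at $\lambda=(1-k\mu)\beta$, and is at least $2k\mu\beta(m_0-2\beta)>0$ at $\lambda=(1-2k\mu)\beta$. Choose $\lambda$ between these values so that $|p-b^i|^2=1-\e/4$. Then $b^i\in T$ and $|a^i-b^i|=O(\mu\beta)$.

Let $G\subset T$ be the union of the segments $[0,a^i]$ and $[0,b^i]$. If all $u_j>\beta$, the point of each segment nearest to $u$ is its nonzero end. In particular,
\begin{equation}\label{eq:G}
|p-h|^2\ge1-\e/4\qquad\text{for all }h\in G.
\end{equation}

The set $\{\iota_\theta h:\theta\in\Theta,\ h\in G\}$ is called a \emph{star}. It is compact, star-shaped, and lies within $\beta$ of its center. The core $C$ consists of a segment $\Lambda\subset E_1$ of length $10M$, starting at $S$, together with $M$ stars centered on $\Lambda$ at spacing $10$. We place the origin at the center of the star under discussion.

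\subsection{Analysis of the Space}

\begin{lemma}\label{lem:offn}
The space $X=N_1(C)$ has $l_{opt}=O(M\e^{-(d-2)/2})$.
\end{lemma}

\begin{proof}
For each $i$, take a $\sqrt\e$-net of size $O(\e^{-(d-1)/2})$ in the unit sphere of $E_i$, and scale it by $\beta$. Join its points to one another and to $0$ by a tree inside the $\beta$-ball of $E_i$, which is part of the star. All but $O(1)$ edges can be taken of length $O(\sqrt\e)$, so the tree has length $O(\e^{-(d-2)/2})$. Let $\Gamma$ be the union of $\Lambda$ and these trees, over all stars. It suffices to show that $N_1(\Gamma)$ contains the required points.

If $y=\iota_\psi u$ is within $1$ of a star, then $\Phi(u)<1+\e/4$ by \eqref{eq:orbit}, \eqref{eq:id} and \eqref{eq:G}. Using \eqref{eq:orbit} again, every $y\in X$ satisfies
$$d(y,\Gamma)^2<1+\e/4+2\beta\e\le1+\e/2 .$$
Suppose $d(y,\Gamma)\ge1$. Let $v$ be the unit vector pointing to $y$ from its nearest point on $\Lambda$. Every $g\in\Gamma$ is within $\beta$ of the convex set $\Lambda$, so $v\cdot(y-g)\ge1-\beta$. Thus $d(y+\e v/2,\Gamma)^2\ge1+(1-\beta)\e$. So $y+\e v/2$ is an obstacle point, and $y$ is not required.
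\end{proof}

Let $\Theta_0$ be the set of $\theta$ for which $\iota_\theta p$ is farther than $(1+R)/2$ from the line containing $\Lambda$. This set is open and independent of $\e$. It is nonempty, because we may take $\theta_1\perp\Lambda$.

For $\theta\in\Theta_0$, let $I_\theta=\{\iota_\theta(\tau\nu):0\le\tau\le R-1+4\e\}$. Note that these points $\tau\nu$ lie in $T$. The segment $I_\theta$ is a dent with witness $\iota_\theta(p+2\e\nu)$. Indeed, that point is at distance $1-2\e$ from $I_\theta$, and farther than $1+\e$ from $\Lambda$. By \eqref{eq:G}, its squared distance from the star is at least $1-\e/4+4\e(1-\beta)>(1+\e)^2$.

\begin{lemma}\label{lem:testn}
There is a constant $K$, independent of $\e$, such that when Bob tests $I_\theta$ his center is $\iota_\psi v$, with $v_j\ge\mu\beta/2$ and $|\psi_j-\theta_j|\le K\sqrt\e$ for all $j$.
\end{lemma}

\begin{proof}
Let $q=\iota_\psi u$, with $u\ge0$, be the point touched. As $q$ is an obstacle point, $\Phi(u)\ge1$. It is within $1$ of some point $\iota_\theta h$ of $I_\theta$, where $h=\tau\nu$. By \eqref{eq:orbit} and \eqref{eq:id},
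$$(\Phi(u)-1)+2h\cdot(m\one-u)+\sum_ju_jh_j|\psi_j-\theta_j|^2<1-|p-h|^2\le8\e .$$
The terms on the left are nonnegative. So $\tau>R-1$, and $h_j\ge\beta/(2k)$ for all $j$. Hence $m-u_j=O(\e/\beta)$, and
$$f(m)=\Phi(u)+\sum_j(m^2-u_j^2)=1+O(\e/\beta).$$
Therefore $|u-p|=O(\e/\beta)$, and then $|\psi_j-\theta_j|^2=O(\e/\beta)$ for all $j$.

In particular $d(q,\Lambda)>1$, so the points of $C$ nearest to $q$ lie in the star. For each $i$,
$$|u-b^i|^2-|u-a^i|^2=-\e/4+2(u-p)\cdot(a^i-b^i)=-\e/4+O(\mu\e)<0 .$$
So the nearest points are among the $\iota_\psi b^i$. By Lemma \ref{lem:contact}, Bob's center is $\iota_\psi v$, where $v$ is within $4\beta^2+\e$ of a convex combination of the $b^i$. All coordinates of such a combination are at least $\mu\beta$, and $4\beta^2+\e\le\mu\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $n\ge4$]
Choose $\Omega(\e^{-(n-k)/2})$ points of $\Theta_0$ such that any two differ by at least $3K\sqrt\e$ in some factor. Use the corresponding dents in every star. By Lemma \ref{lem:testn} and \eqref{eq:orbit}, positions testing different dents are $\Omega(\sqrt\e)$ apart. Lemma \ref{lem:dent} gives $l_A=\Omega(M\e^{-(n-k-1)/2})$. Compare this with Lemma \ref{lem:offn} and let $M\to\infty$. We obtain $\CR_n(\e)=\Omega(\e^{-(n+1-k-d)/2})$.
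\end{proof}

\section{The Algorithm}\label{sec:alg}

Our algorithm, CShell, keeps the depth-first search of CBoxes but makes three changes. Its cells have size about $\sqrt\e$. It visits only cells near an obstacle or near a coarse grid. Within each cell it chooses its positions adaptively. From now on, constants depend only on $n$.

\subsection{Notation and Subroutines}

Put $\delta=\sqrt\e$. Tile $\R^n$ by closed cubes of diameter $\delta/2$, called \emph{cells}. Two cells are \emph{adjacent} if they meet. Let $W$ be the union of the hyperplanes of a second cubical grid, with a vertex at $S$ and cubes of diameter $1/2$. Fix a finite $\frac1{10}$-net $U$ of the unit sphere.

To execute \textbf{Feel}$(x,a)$, where $a\le1/2$, Bob does the following for each $u\in U$. He moves from $x$ to $x+au$, stopping early if he touches an obstacle, and then returns to $x$. If he touches something, then $D(x)\le1-\e+a$. If he does not, then $D(x)>1-\e+0.9a$, as one sees by taking $u$ close to the direction of a nearest obstacle point.

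Bob keeps a finite set $P$ of obstacle points, initially empty. A point $x$ is \emph{plausible} if $d(x,P)\ge1$. He also keeps a finite set $V$ of visited points at which $D\ge1-\e/2$, initially $\{S\}$.

He executes \textbf{Try}$(x)$ only for plausible $x$, and only from a point $s\in V$ with $|s-x|\le\delta$. He moves straight to $x$ and executes Feel$(x,3\e/4)$. At the first contact, if there is one, he adds one touched point to $P$, and the attempt \emph{fails}. Otherwise it \emph{succeeds}, and he adds $x$ to $V$. In both cases he retraces his steps to $s$. Each attempt has length $O(\delta)$.

Finally, write $F(y)=\min\{1,d(y,V)^2\}$. Over time, $F$ decreases and the set of plausible points shrinks.

\subsection{The CShell Algorithm}

\begin{center}
\fbox{\parbox{4.5in}{
\centerline{\underline{\bf CShell}}
\begin{itemize}
\item Execute Open$(Q,S)$ for a cell $Q$ containing $S$.
\item For $t=\delta,\delta/2,\delta/4,\dots$, ending with the first $t\le\e$, make one \emph{pass} around the search tree. At the base of each opened cell $Q$:
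\begin{itemize}
\item While there are a plausible $x\in Q$ and a point $y\in\R^n$ with $|x-y|^2+t<F(y)$, execute Try$(x)$.
\end{itemize}
\end{itemize}}}

\medskip
\fbox{\parbox{4.5in}{
\centerline{\underline{\bf Open$(Q,s)$}}
\begin{itemize}
\item Mark $Q$ as opened, with \emph{base} $s$. Execute Feel$(s,2\delta)$.
\item If nothing was touched and $Q$ misses $W$, return.
\item While an unopened cell $Q'$ adjacent to $Q$ contains a plausible point $x$:
\begin{itemize}
\item Execute Try$(x)$.
\item If it succeeds, go to $x$, execute Open$(Q',x)$, and go back to $s$.
\end{itemize}
\end{itemize}}}
\end{center}

\section{Analysis of CShell}\label{sec:analysis}

Let $X$ have no bottleneck, and put $L=l_{opt}+1$. Every position Bob can reach lies in $N_1(Z)$, and hence within $2$ of any covering path. So the points within distance $10$ of Bob's path lie in a union of $O(L)$ unit balls. (If $l_{opt}=\infty$, take $L$ to be the number of unit balls needed to cover $X$.) We bound in turn the numbers of failures, opened cells and successes. These bounds also show that CShell stops.

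\begin{lemma}\label{lem:fail}
There are $O(L\delta^{1-n})$ failed attempts.
\end{lemma}

\begin{proof}
Suppose the $i$th failure occurs with Bob at $x_i$, and adds $p_i$ to $P$. Both ends of the segment used by Try are at distance at least $1-\e/2$ from the old set $P$. So every point of the segment has squared distance at least $(1-\e/2)^2-\delta^2/4\ge(1-3\e/4)^2$ from that set. The bound $1-3\e/4$ also holds during Feel, because $x$ is plausible. Thus, for $j<i$,
$$|x_i-p_j|\ge1-3\e/4,\qquad|x_j-p_i|\ge1-\e .$$
By the triangle inequality, the ellipsoids $\{z:|z-x_i|+|z-p_i|<1-7\e/8\}$ are pairwise disjoint. Since $|x_i-p_i|=1-\e$, each has volume $\Omega(\delta^{n-1})$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $Y$ be the union of the opened cells. For $\delta\le a\le2$, the volume of $N_a(Y)$ is $O(La)$. In particular, $O(L\delta^{1-n})$ cells are opened.
\end{lemma}

\begin{proof}
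Each point of $N_a(Y)$ is within $O(a)$ of $W$ or has $|D-1|=O(a)$. So it suffices to show that $\{|D-1|\le a\}$ has volume $O(a)$ in any ball $B$ of radius $1/20$, for $a\le1/4$. This is a form of Caraballo's estimate \cite{Car}; we include a proof.

If the set meets $B$, then the center $q$ of $B$ has $D(q)\ge0.7$. For $u\in U$, let $\mathcal O_u$ consist of the obstacle points whose direction from $q$ is within $1/10$ of $u$. Inside $B$, the function $d(\cdot,\mathcal O_u)$ decreases at rate at least $1/2$ in direction $u$. So on each chord parallel to $u$, it lies in $[1-a,1+a]$ on a set of length at most $4a$. Since $D=\min_ud(\cdot,\mathcal O_u)$, summing over $u$ gives the bound.
\end{proof}

After the pass with parameter $t$, we have
\begin{equation}\label{eq:inv}
F(y)\le|x-y|^2+t\qquad\text{for all $y\in\R^n$ and all plausible $x\in Y$.}
\end{equation}
Before the first pass, \eqref{eq:inv} holds with $t=2\delta$, since each opened cell contains its base.

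\begin{lemma}\label{lem:succ}
The pass with parameter $t$ has $O(Lt^{-(n-1)/2}\log(1/\e))$ successes.
\end{lemma}

\begin{proof}
At the start of the pass, \eqref{eq:inv} holds with $2t$ in place of $t$. So during the pass, $F$ drops by at most $2t$ at each point.

Consider a success with points $x,y$, and put $\ell=|x-y|<1$. Let $H$ be the set of points $z=x+\lambda(y-x)+\xi$ with $1/4\le\lambda\le1/2$ and $|\xi|\le\sqrt t/4$. For $z\in H$ and any $v$ already in $V$,
\begin{align*}
|z-v|^2-|z-x|^2&=\lambda(|y-v|^2-|y-x|^2)+(1-\lambda)|v-x|^2-2\xi\cdot(v-x)\\
&\ge\lambda t-|\xi|^2/(1-\lambda)\ \ge\ t/8 .
\end{align*}
Also $|z-x|^2\le1-t/8$. So adding $x$ to $V$ lowers $F$ by at least $t/8$ on $H$.

Give $N_2(Y)$ the weight $\omega(z)=1/(\delta+d(z,Y))$. Applying Lemma \ref{lem:cells} at dyadic values of $a$ gives $\int\omega=O(L\log(1/\e))$. The set $H$ has volume $\Omega((\ell+\sqrt t)\,t^{(n-1)/2})$. On $H$ we have $\omega=\Omega(1/(\ell+\sqrt t))$, because $t>\e/2$. So each success lowers $\int F\omega$ by $\Omega(t^{(n+1)/2})$, while the whole pass lowers it by $O(tL\log(1/\e))$.
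\end{proof}

It remains to see that the search opens enough cells. Let $Z^*\supset Z$ be the connected component of $S$ in the compact set $\{D\ge1\}$. Put
$$G=\{D>1\}\setminus W,\qquad\Sigma=Z^*\setminus G.$$
Then $\Sigma$ contains $Z^*\cap W$ and $\partial Z^*$.

\begin{lemma}\label{lem:conn}
Every cell meeting $\Sigma$ is opened.
\end{lemma}

\begin{proof}
We first show that $\Sigma$ is connected. The complement of $G$ is the union of $W$ and the closed unit balls about obstacle points. It is connected, since $W$ is connected and each ball meets $W$. Hence every component $G'$ of $G$ has connected complement. An open connected subset of $\R^n$ with connected complement has connected boundary, by the unicoherence of $\R^n$ \cite[\S57]{Kur}. So $\partial G'$ is connected. If $G'$ meets $Z^*$, then $G'\subset Z^*$ and $\partial G'\subset\Sigma$.

Suppose $\Sigma$ were split into two disjoint nonempty closed sets. Add each $G'\subset Z^*$ to the part containing its boundary. The enlarged parts are still closed, because a segment from $G'$ to a point outside $G'$ crosses $\partial G'$. They partition $Z^*$, a contradiction.

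So the cells meeting $\Sigma$ form a connected family under adjacency, and this family includes the first cell. Each of them meets $W$ or $\{D=1\}$. In the latter case, any base $s$ in the cell has $D(s)\le1+\delta/2$, so Feel$(s,2\delta)$ touches an obstacle. Thus Open never returns early on such a cell. Points of $\Sigma$ are always plausible, so when its loop ends, all adjacent cells meeting $\Sigma$ have been opened.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $y$ be required. If $y\notin Z^*$, a nearest point of $Z^*$ lies in $\Sigma$. If $y\in Z^*$, a shortest segment from $y$ to $W$ meets $\Sigma$. In both cases some $x\in\Sigma$ has $|x-y|<1-\e$. This point is plausible, and lies in $Y$ by Lemma \ref{lem:conn}. After the last pass, \eqref{eq:inv} gives $F(y)\le(1-\e)^2+\e<1$. So Bob's path covers $X$.

By Lemmas \ref{lem:fail}, \ref{lem:cells} and \ref{lem:succ}, and a geometric sum over $t$, there are $O(L\delta^{1-n}\log(1/\e))$ calls to Try and Feel. The search tree has $O(L\delta^{1-n})$ edges and is traversed $O(\log(1/\e))$ times. Each call and each edge costs $O(\delta)$. The total length is therefore $O(L\delta^{2-n}\log(1/\e))$.
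\end{proof}

\section{Observations}\label{sec:obs}

The spaces in Theorem \ref{thm:lower} do not depend on the algorithm. The bounds therefore persist if Bob is handed a correct map of the space, provided he must still succeed when the map is wrong. They measure the cost of checking the map by touch.

The exact exponent of $\CR_n(\e)$ remains open for $n\ge3$. Our bounds place it in $[1/4,1/2]$ for $n=3$ and in $[1/2,1]$ for $n=4$. The corresponding intervals from \cite{BKS} are $[0,3]$ and $[0,4]$.

\end{document}
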